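# Distribution-Free Heterogeneous Treatment Effect Estimation: The Exact Limiting Risk of Joint Models with a Compact State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for estimating the conditional average treatment effect (CATE) usually rest on separate complexity assumptions for the effect, the baseline and the propensity score. This study determines which assumptions suffice for uniform consistency when the covariate distribution is unrestricted. We allow any joint restriction on the three functions. We require only a separability condition, and that the effect and the conditional law of the observations range over a compact set, with laws compared in total variation.

We prove that the minimax mean squared error converges to an explicit constant. It is the largest posterior variance of the effect in a problem with no covariates, unlimited data, and an unobserved confounder that the model can imitate. A similar formula holds for the average treatment effect. We also give finite-sample upper and lower bounds. These need not match, but for bounded partially linear models with Gaussian or binary outcomes they decide whether a polynomial rate is possible.

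## I. Introduction

Learning how a treatment effect varies across individuals is a central task in the analysis of observational data. When all confounders are recorded and both treatments can occur, the CATE is identified. Identification does not guarantee uniformly accurate estimation, however. Robins and Ritov [1] showed that estimation can fail when the baseline outcome and the propensity score are both unrestricted. The question is which restrictions are enough.

Horii [2] places Gaussian process priors on the effect $\theta$ and the baseline $f$ in the model $Y=\theta(X)T+f(X)+\varepsilon$. Posterior consistency is proved there by controlling the entropy of both functions. The paper leaves open how the attainable accuracy depends on the assumed function class. Answers are now available for particular classes, including Hölder classes [3]–[5] and kernel classes [6].

Subject knowledge often links the functions to each other. For example, physicians may treat according to prognosis, which ties the propensity score to the baseline [7]. Knowledge of the noise law can matter too. A general answer must therefore concern the whole model.

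Our answer rests on one observation. If a model permits arbitrary patterns of certain values on many covariate points, the covariate can act as an unobserved confounder taking those values. We prove that this is the only obstruction to uniform consistency, and that it accounts for the entire limiting risk.

The results hold for separable models with a compact state space (assumptions (C) and (S) below), in the worst case over covariate distributions.

1. We find the exact limit of the minimax risk, for both the CATE and the average treatment effect (ATE).
2. We bound the CATE risk at every sample size by a Hellinger modulus of continuity. The model need not be convex, and neither nuisance function need be estimable.
3. We solve two examples with a simple effect class and overlap. With binary outcomes and an arbitrary baseline, a known affine link from baseline to propensity permits uniform consistency, while a known nonconstant logistic link does not. With Gaussian noise of known variance, a baseline taking at most $s$ values and an effect class of finite pseudo-dimension, the risk is $n^{-1/(2s-1)}$ up to logarithms.

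Sections II and III set up the problem, and Section IV derives the limiting problem. Section V states the theorems, Section VI discusses earlier work, and Section VII gives the examples. Section VIII concludes. Proofs are in the appendices.

## II. Potential Outcomes Model and Treatment Effects

Let $X$ be a covariate in a measurable space $\mathcal X$, let $T\in\{0,1\}$ be the treatment, and let $Y^{(0)},Y^{(1)}$ be the potential outcomes. We observe $X$ and $Z=(T,Y)$, where $Y=Y^{(T)}$. We assume that $T$ is independent of the potential outcomes given $X$. Write

$$
\theta(x)=\mathrm E[Y^{(1)}-Y^{(0)}\mid X=x],\qquad f(x)=\mathrm E[Y^{(0)}\mid X=x],\qquad g(x)=\Pr(T=1\mid X=x).
$$

The function $\theta$ is the CATE. If $X\sim P$, the ATE is $\int\theta\,dP$.

## III. Partially Linear Model with Joint Restrictions

The definitions above give

$$
Y=\theta(X)T+f(X)+\varepsilon,\qquad \mathrm E[\varepsilon\mid X,T]=0 .
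$$

We call $v=(\theta(x),f(x),g(x))$ the *state* at $x$. There are two main versions of the model.

- **Gaussian version.** As in [2], $\varepsilon\sim\mathcal N(0,\sigma^2)$ independently of $(X,T)$. We take $\sigma>0$ known and $|\theta|,|f|\le1$.
- **Binary version.** Given $(X,T)$, the outcome is Bernoulli with mean $f(X)+\theta(X)T$.

The binary version also covers outcomes in $[0,1]$ with an unspecified noise law. Replacing $Y$ by a Bernoulli variable with mean $Y$ shows that the two problems have the same minimax risk.

The theorems use only the following structure. There is a metric space $(V,\rho)$ of states. Each state $v$ specifies a law $Q_v$ for $Z$ and an effect $\vartheta(v)\in[-1,1]$. A *model* is any nonempty set $\mathcal M$ of measurable maps $m:\mathcal X\to V$, and we write $\theta_m=\vartheta\circ m$. Thus a state may also contain noise parameters, and $Z$ may also contain instruments or proxies.

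The sample $D_n$ consists of $n$ independent pairs with $X_i\sim P$ and $Z_i\mid X_i\sim Q_{m(X_i)}$. For a new covariate $\tilde X\sim P$, define

$$
R_n=\inf_{\hat\theta}\sup_{P,\;m\in\mathcal M}\mathrm E\big[\hat\theta(D_n,\tilde X)-\theta_m(\tilde X)\big]^2 .
$$

The supremum includes all covariate distributions. Define $R_n^{\rm ATE}$ in the same way for the target $\int\theta_m\,dP$.

## IV. Derivation of the Limiting Problem

A probability measure $\mu$ on $V$ describes a population with no recorded covariates and an unobserved confounder $U\sim\mu$. An individual has effect $\vartheta(U)$, and the observed law is

$$
Q_\mu=\int Q_v\,\mu(dv).
$$

We write $\mu h=\int h\,d\mu$ and $H^2(\mu,\nu)=\int(\sqrt{dQ_\mu}-\sqrt{dQ_\nu})^2$. Define

$$
\Lambda(\mu,\nu)=\min_{a\in[-1,1]}\max\{\mu(\vartheta-a)^2,\ \nu(\vartheta-a)^2\}
=\max_{0\le p\le1}\operatorname{Var}_{p\mu+(1-p)\nu}(\vartheta).
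$$

The two expressions agree by the minimax theorem. If $Q_\mu=Q_\nu$, no amount of data separates the two populations. In that case $\Lambda(\mu,\nu)$ is the posterior variance of a new individual's effect under the least favorable prior on $\{\mu,\nu\}$.

We next specify which pairs of populations the model can imitate.

**Definition 1.** A sequence $(L_i,L_i')_{i\le k}$ of pairs of nonempty subsets of $V$ is *$\zeta$-shattered* if there are points $x_1,\dots,x_k$, with repetitions allowed, such that for every

$$
u\in\prod_{i}L_i\ \cup\ \prod_{i}L_i'
$$

some $m\in\mathcal M$ satisfies $\max_i\rho(m(x_i),u_i)\le\zeta$. A sequence of pairs of measures is $\zeta$-shattered if the sequence of their supports is.

**Definition 2.** A pair $(\mu,\nu)$ is *imitable* if the sequence of $k$ copies of it is $\zeta$-shattered for every $k$ and every $\zeta>0$. It is *confounded* if it is imitable and $Q_\mu=Q_\nu$.

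Both populations must be imitated on the same points. The case $\mu=\nu$ is allowed, and it captures heterogeneity that is too complex to learn. Set

$$
\Gamma=\sup_{(\mu,\nu)\text{ confounded}}\Lambda(\mu,\nu),\qquad
\Delta=\sup_{(\mu,\nu)\text{ confounded}}|\mu\vartheta-\nu\vartheta| .
$$

The finite-sample counterpart of $\Gamma$ is the modulus

$$
w(k,t,\zeta)=\sup\ \min_{i\le k}\Lambda(\mu_i,\nu_i).
$$

This supremum is over $\zeta$-shattered sequences of $k$ pairs of finitely supported probability measures with $H^2(\mu_i,\nu_i)\le t$ for all $i$. The modulus lies in $[0,1]$. It is nonincreasing in $k$ and nondecreasing in $t$ and $\zeta$.

## V. Theoretical Analysis

Two conditions are needed.

- **(C)** $V$ is compact, and $\mathrm{TV}(Q_v,Q_{v'})+|\vartheta(v)-\vartheta(v')|\le\rho(v,v')$.
- **(S)** $\mathcal M$ has a countable subset $\mathcal M_0$ whose members approximate each $m\in\mathcal M$ arbitrarily well on every finite subset of $\mathcal X$.

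Both versions in Section III satisfy (C), with $\rho$ a sufficiently large multiple of Euclidean distance. Condition (S) is used only for measurability. Overlap is not assumed, since any failure of identification is reflected in $\Gamma$.

**Theorem 1.** *Under (C) and (S),*

$$
\lim_{n\to\infty}R_n=\Gamma,\qquad \lim_{n\to\infty}R_n^{\rm ATE}=\frac{\Delta^2}{4}.
$$

*Each limit is a lower bound at every sample size, even for estimators that know $P$. In particular, a uniformly consistent CATE estimator exists if and only if, for every confounded pair, $\vartheta$ equals a single constant on both supports.*

The finite-sample result needs two numbers. For $0<\zeta\le1$, fix a finite $\zeta/2$-net $V_\zeta$ of $V$, and let $q$ be its size. Let $b$ be the least integer with the following property. For every probability $\mu$ on $V_\zeta$, there is a probability $\tilde\mu$ on at most $b$ points of its support that gives $\vartheta$ the same first two moments and satisfies $H^2(\mu,\tilde\mu)\le\zeta$.

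Always $b\le q$. Appendix C shows that, in both versions of Section III,

$$
q\le C\zeta^{-3},\qquad b\le C\log(2/\zeta). \tag{1}
$$

**Theorem 2.** *Assume (C) and (S). Let $n,k\ge1$ and $r\ge2$ be integers, and let $0<\zeta\le1$. Let $\bar w$ be any finite concave function on $[0,\infty)$ with $\bar w\ge w(k,\cdot,\zeta)$. Then*

$$
\frac18\,w\Big(2n^2,\frac1{4n},\zeta\Big)-8n\zeta\ \le\ R_n\ \le\ \Big(\frac r{r-1}\Big)^2\big[\bar w(t_n)+2\zeta\big],
$$

*where*

$$
t_n=66\zeta+\frac{32\,r^5kb^2\log_2(6/\zeta)\log^2(4nq)}{n}.
$$

The two bounds use sequences of different lengths and need not have the same order. They are close enough to characterize polynomial rates.

**Corollary 1.** *Consider either version of Section III, with any model satisfying (S). Put $\Omega(k)=w(k,k^{-1},k^{-2})$. For $n\ge2$,*

$$
\tfrac18\Omega(4n^2)-n^{-3}\le R_n\le4\,\Omega(\lceil n^{1/3}\rceil)+Cn^{-1/3}\log^5n .
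$$

*Hence $R_n=O(n^{-c})$ for some $c>0$ if and only if $\Omega(k)=O(k^{-c'})$ for some $c'>0$.*

The condition $\Gamma=0$ can also replace entropy conditions in a proof of posterior consistency.

**Corollary 2.** *Assume (C), (S) and $\Gamma=0$. Let the truth be $(P,m_0)$ with $m_0\in\mathcal M$. Let $\Pi$ be a prior on $\mathcal M$ for which the likelihood and $\theta_m(x)$ are jointly measurable. If every Kullback–Leibler neighborhood of the true law has positive prior mass, then for every $\epsilon>0$,*

$$
\Pi\big(\|\theta_m-\theta_{m_0}\|_{L_2(P)}>\epsilon\mid D_n\big)\to0\quad\text{almost surely}.
$$

These results are proved in Appendices A–C.

## VI. Related Works

Horii [2] and Horii and Chikahara [8] prove posterior consistency for the whole regression model. Double machine learning [9] controls the error through the errors of nuisance estimates. Gu et al. [10] and Hu and Simchi-Levi [11] sharpen such bounds for a constant effect, given error budgets for two learners. These works and [3]–[6] start from specified assumptions on the functions. Cai et al. [12] characterize identification without unconfoundedness, which is a property of the population law.

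Le Cam and Schwartz [13] characterize uniform consistency in general experiments through a uniform structure generated by tests at all sample sizes. Our criterion involves only shattering and the law of one observation, and it also gives the limiting risk.

The lower bound uses the random-function construction of Robins and Ritov [1]. Treating incidental parameters as a mixture goes back to Kiefer and Wolfowitz [14]. The main contribution here is the matching upper limit for arbitrary models under (C) and (S).

Donoho and Liu [15] showed that a Hellinger modulus governs the estimation of linear functionals over convex models. Lemma 2 adapts the dual construction of Juditsky and Nemirovski [16] and Polyanskiy and Wu [17]. We remove convexity by applying it to a small family of products of convex hulls. We obtain the exact constant by comparing several posterior draws.

Shattering characterizes the learnability of one real-valued class [18]. Hu and Peale [19] use shattering by two classes on common points to characterize comparative learning and multiaccuracy. Definition 2 also resembles the independence tuples of Kerr and Li [20]. Lemma 1 extends the halving argument of Alon, Hanneke, Holzman and Moran [21] to pairs of lists of values.

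## VII. Examples

In this section $\mathcal X=[0,1]^d$, and $\theta$ ranges over a class $\Theta$ satisfying (S). Nuisance functions are measurable and subject only to the stated restrictions. Step functions show that the resulting models satisfy (S). Proofs are in Appendix D.

### A. Treatment assigned by prognosis

Consider the binary version. Suppose that $\Theta$ takes values in $[-1/4,1/4]$, contains all constants in that interval, and has finite fat-shattering dimension at every scale [18]. Require $(f(x),g(x))\in K$ for all $x$, where $K\subset[1/4,3/4]\times(0,1)$ is nonempty and compact.

**Proposition 1.** *In this model, $R_n\to0$ if and only if there are constants $c_0,c_1,c_2$ such that*

$$
gf=c_0+c_1g+c_2(1-g)f\qquad\text{for all }(f,g)\in K. \tag{2}
$$

*If $K=[1/4,3/4]\times[\kappa,1-\kappa]$ with $0<\kappa\le1/2$, then*

$$
\lim_{n\to\infty}R_n=\frac1{16}\left(\frac{1-2\kappa}{\kappa^2+(1-\kappa)^2}\right)^2 .
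$$

The second statement gives an exact constant for the impossibility phenomenon of [1]. Its calculation is a bound in Tan's sensitivity model [22], although every confounder is recorded here.

Now let $K$ be the graph of a known link $g=\psi(f)$ on $[1/4,3/4]$. Condition (2) becomes

$$
\psi(f)\{(1+c_2)f-c_1\}=c_0+c_2f .
$$

Every affine link satisfies it. A logistic link with nonzero slope does not, because it is not a ratio of affine functions. An affine link and a logistic link with the same range give identical classes for $\theta$, for $f$ and for $g$. Hence no criterion that depends only on those three classes can decide uniform consistency in joint models.

### B. A baseline with finitely many levels

Consider the Gaussian version. Suppose that $\Theta$ has finite pseudo-dimension and contains all constants in $[-1,1]$. Let $f$ take at most $s$ values, with the values and their level sets unknown. Let $g$ be any function with values in $[\kappa,1-\kappa]$, where $0<\kappa<1/2$.

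**Proposition 2.** *In this model, there are constants $c,C>0$ such that for all $n\ge2$,*

$$
c\,n^{-1/(2s-1)}\le R_n\le C\left(\frac{\log^5n}{n}\right)^{1/(2s-1)} .
$$

For $s\ge2$, both nuisance classes shatter every finite set. Theorem 2 nevertheless gives a polynomial rate with the exact exponent.

## VIII. Conclusion

For separable models with a compact state space, we determined the limit of the distribution-free minimax risk for the CATE and the ATE. Uniform consistency is equivalent to identification under every pair of hidden confounders that the model can imitate.

Three limitations remain. The finite-sample bounds do not give the exact exponent for every model. Compactness excludes unbounded function classes, so Corollary 2 does not directly cover untruncated Gaussian process priors. Finally, we make no claim that the estimators can be computed efficiently.

## Appendix A: Proof of Theorem 2

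We restrict estimators to $[-1,1]$, which cannot increase their risk. We use the following standard facts.

- $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$. Squared Hellinger distance is subadditive over products.
- By (C), moving $\mu$ and $\nu$ by at most $\delta$ in Wasserstein distance $W_1$ changes each mixture by at most $\delta$ in total variation. It changes $\Lambda$ by at most $4\delta$.
- Suppose a real function is continuous and concave in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set. Then the maximum over the first and the infimum over the second commute [23].

### A. The lower bound

Take a sequence $(\mu_i,\nu_i)_{i\le k}$ as in the definition of $w(k,t,\zeta)$, shattered at $x_1,\dots,x_k$. Suppose $k\ge n^2$ and $t\le1/n$. Generate each covariate as $x_J$ with $J$ uniform on $\{1,\dots,k\}$, and reveal $J$ to the estimator.

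Draw $u$ from $\bigotimes_i\mu_i$ with probability $p$, and from $\bigotimes_i\nu_i$ otherwise. Let the truth be a member $m$ within $\zeta$ of $u$ at these points. Replacing $m(x_i)$ by $u_i$, in both the data and the target, changes the risk by at most $4(n+1)\zeta\le8n\zeta$.

The $n$ sample indices and the test index are distinct with probability at least $1-n^2/k$. Condition on distinct indices, with test index $i$. Under either component of the prior, the responses are independent of $u_i$. Their two product laws $\mathbb P,\mathbb P'$ satisfy $\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{nt}$. The conditional risk of any estimate $a$ is therefore at least

$$
\int\big[p\,\mu_i(\vartheta-a)^2+(1-p)\nu_i(\vartheta-a)^2\big]\,d(\mathbb P\wedge\mathbb P').
$$

It follows that

$$
R_n\ge\Big(1-\frac{n^2}k\Big)(1-\sqrt{nt})\min_i\operatorname{Var}_{p\mu_i+(1-p)\nu_i}(\vartheta)-8n\zeta. \tag{3}
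$$

For $p=1/2$, the variance is at least $\Lambda(\mu_i,\nu_i)/2$. Taking $k=2n^2$ and $t=1/(4n)$ proves the lower bound. The construction uses one fixed $P$, which the estimator may know.

### B. A covering lemma

Let $V_0$ have $q$ elements, and let $A_0\subset V_0^N$ be nonempty. Let $\mathcal B$ be a family of pairs of nonempty subsets of $V_0$, each subset having at most $b$ elements.

For $E,E'\subset A_0$, a *witness* for $(E,E')$ is a set $S\subset\{1,\dots,N\}$ together with pairs $(L_i,L_i')\in\mathcal B$, $i\in S$, such that

$$
E|_S\supset\prod_{i\in S}L_i,\qquad E'|_S\supset\prod_{i\in S}L_i' .
$$

The empty witness counts when $E$ and $E'$ are both nonempty. Call $(K,K')$ *safe* if no $(L,L')\in\mathcal B$ has $L\subset K$ and $L'\subset K'$.

**Lemma 1.** *Suppose every witness for $(A_0,A_0)$ has $|S|\le D$. Suppose also that $(\{u_i\},\{u_i'\})$ is safe for all $u,u'\in A_0$ and all $i$. Then there is a family $\mathcal C$ of sequences $(K_i,K_i')_{i\le N}$ of safe pairs such that*

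$$
\log|\mathcal C|\le16b^2D\log^2(2Nq),
$$

*and every $(u,u')\in A_0^2$ lies in $\prod_iK_i\times\prod_iK_i'$ for some member of $\mathcal C$.*

*Proof.* Let $\chi_i(E,E')$ count the witnesses with $S\subset\{i,\dots,N\}$. Write $E_{i,v}=\{e\in E:e_i=v\}$ and $\gamma=1/(2b+2)$.

Given $(u,u')$, start from $E=E'=A_0$ and process the coordinates in order. At coordinate $i$, put $\chi=\chi_i(E,E')$ and

$$
K_i=\{v:\chi_{i+1}(E_{i,v},E')>(1-\gamma)\chi\},\qquad
K_i'=\{v:\chi_{i+1}(E,E'_{i,v})>(1-\gamma)\chi\}.
$$

We claim that this pair is safe. Suppose it contains $(L,L')\in\mathcal B$. Let $\mathcal W$ be the set of witnesses counted by $\chi_{i+1}(E,E')$, so that $(1-\gamma)\chi<|\mathcal W|\le\chi$. There are at most $2b$ restrictions of the form $E\to E_{i,v}$ with $v\in L$, or $E'\to E'_{i,v}$ with $v\in L'$. Each destroys fewer than $\gamma\chi$ members of $\mathcal W$. Hence more than $(1-\gamma-2b\gamma)\chi=\gamma\chi$ members survive every one of them.

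Each survivor extends to a new witness by adding coordinate $i$ with the pair $(L,L')$. Thus $\chi>|\mathcal W|+\gamma\chi>\chi$, a contradiction.

If $u_i\in K_i$ and $u_i'\in K_i'$, output $(K_i,K_i')$ and leave $E,E'$ unchanged. Otherwise, record $(i,u_i,u_i')$, output $(\{u_i\},\{u_i'\})$, and replace $E,E'$ by $E_{i,u_i},E'_{i,u_i'}$.

The count $\chi$ never increases, and each record multiplies it by at most $1-\gamma$. It remains at least one because $u\in E$ and $u'\in E'$. Initially it is at most $(1+Nq^{2b})^D$. The number of records is therefore at most

$$
M=(2b+2)D\log(1+Nq^{2b}).
$$

The records determine the output sequence. So there are at most $(1+Nq^2)^M$ outputs, which gives the stated bound. ∎

### C. A duality lemma

**Lemma 2.** *Let $F_1,\dots,F_r$ be finite nonempty subsets of $V$, with $r\ge2$, and let $\beta\ge0$. Suppose that*

$$
\Lambda(\mu,\nu)\le\alpha+\beta H^2(\mu,\nu)
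$$

*whenever $\mu$ is carried by $F_j$, $\nu$ is carried by $F_l$, and $j\ne l$. For every $\delta>0$, there are $a\in[-1,1]$ and bounded measurable functions $\phi_{jl}=-\phi_{lj}$ such that, for all $v_j\in F_j$,*

$$
\frac1r\sum_j(\vartheta(v_j)-a)^2\le\alpha+\delta+\beta\sum_{j\ne l}\big(1-Q_{v_j}e^{\phi_{jl}}\big).
$$

*Proof.* For probabilities $\mu_j$ on $F_j$, set

$$
\Psi=\frac1r\sum_j\mu_j(\vartheta-a)^2+\beta\sum_{j\ne l}\big(Q_{\mu_j}e^{\phi_{jl}}-1\big).
$$

This is affine in $(\mu_j)$ and convex in $(a,\phi)$. Truncating half the log likelihood ratio shows that

$$
\inf_\phi\big(Q_\mu e^\phi+Q_\nu e^{-\phi}-2\big)=-H^2(\mu,\nu).
$$

Let $\Lambda^*=\max_{j\ne l}\Lambda(\mu_j,\mu_l)$. The intervals $\{a\in[-1,1]:\mu_j(\vartheta-a)^2\le\Lambda^*\}$ intersect pairwise, so they have a common point. Consequently,

$$
\inf_{a,\phi}\Psi\le\Lambda^*-\beta\sum_{j<l}H^2(\mu_j,\mu_l)\le\alpha .
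$$

By the minimax theorem, one choice of $(a,\phi)$ gives $\Psi\le\alpha+\delta$ for all $(\mu_j)$. Taking point masses proves the lemma. ∎

### D. The upper bound

**Step 1: Reduction to a finite Bayes problem.** Let $N=n+1$ and $0<\zeta'\le\zeta/2$. Fix a measurable rounding of $V$ to a finite $\zeta'$-net. For $\mathbf x\in\mathcal X^N$, let $A=A(\mathbf x)$ be the set of rounded vectors $(m(x_i))_{i\le N}$ with $m\in\mathcal M_0$. We call its elements rows.

The map $\mathbf x\mapsto A(\mathbf x)$ takes finitely many values. It is measurable because $\mathcal M_0$ is countable. By (S), every $m\in\mathcal M$ is within $2\zeta'$ of some row on $\mathbf x$.

Consider the following problem with an unknown row $u\in A$. Independent responses $Z_i\sim Q_{u_i}$ are drawn. Response $i$ is revealed when $\xi_i=1$, where the $\xi_i$ are independent Bernoulli variables with mean $1/r$. The loss of an estimate $(a_i)_{i\le N}$ is $N^{-1}\sum_i(a_i-\vartheta(u_i))^2$. Since $A$ is finite, the minimax risk equals the supremum of the Bayes risks.

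Suppose all these Bayes risks are at most $B^*$, for every $\mathbf x$. In the original problem, insert $\tilde X$ at a uniformly random position $J$ among the sample covariates. Reveal each other response with probability $1/r$, apply a nearly minimax rule for $A(\mathbf x)$, and report $a_J$.

The position $J$ is independent of $\mathbf x$. Conditioning on $\xi_J=0$ multiplies the risk by at most $r/(r-1)$. Replacing the truth by a nearby row costs at most $8N\zeta'$. Averaging over the auxiliary randomness cannot increase squared error. Hence

$$
R_n\le\frac r{r-1}B^*+8N\zeta'. \tag{4}
$$

**Step 2: Covering the rows.** Take a supporting line $\omega+\lambda t$ of $\bar w$ at $t_n$. Since $\bar w$ is nonnegative and concave on $[0,\infty)$, both $\omega$ and $\lambda$ are nonnegative.

Let $\pi$ round $V$ to $V_\zeta$, and put $A_0=\pi A$. Each element of $A_0$ is within $\zeta$ of a member of $\mathcal M$ on $\mathbf x$. Let $\mathcal B$ consist of the pairs of supports of probabilities $\mu,\nu$ on $V_\zeta$ that have at most $b$ atoms each and satisfy

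$$
\Lambda(\mu,\nu)>\omega+2\lambda\{H^2(\mu,\nu)+\zeta\}. \tag{5}
$$

Given a witness, choose such measures at each of its coordinates. Group the coordinates by the interval $[2^j\zeta,2^{j+1}\zeta)$ containing $H^2+\zeta$. There are at most $\log_2(6/\zeta)$ groups. If one group had $k$ members, then $w(k,t,\zeta)>\omega+\lambda t$ at $t=2^{j+1}\zeta$, which is impossible. So every witness has size at most $D=k\log_2(6/\zeta)$.

For $u,u'\in A_0$, repeating $x_i$ shows that $k$ copies of $(\{u_i\},\{u_i'\})$ are $\zeta$-shattered. The corresponding point masses therefore cannot satisfy (5). Lemma 1 now provides a family $\mathcal C$.

Suppose that the roundings of finitely supported $\mu,\nu$ are carried by a safe pair. Round both measures, then reduce each to at most $b$ atoms. This changes $\Lambda$ by at most $2\zeta$ and $H$ by at most $4\sqrt\zeta$. The new squared distance is at most $2H^2(\mu,\nu)+32\zeta$, and the new pair fails (5). Thus

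$$
\Lambda(\mu,\nu)\le\alpha+4\lambda H^2(\mu,\nu),\qquad \alpha=\omega+66\lambda\zeta+2\zeta. \tag{6}
$$

**Step 3: Comparing posterior draws.** Assign a *code* to each $(u^1,\dots,u^r)\in A^r$. For each $j<l$, the code specifies a member of $\mathcal C$ covering $(\pi u^j,\pi u^l)$. The logarithm of the number of codes is at most $(r^2/2)\log|\mathcal C|$.

For a code $c$ in use, let $F^c_{ij}$ be the set of values $u_i^j$ over all tuples assigned that code. By (6), Lemma 2 applies to $F^c_{i1},\dots,F^c_{ir}$ with $\beta=4\lambda$. It gives numbers $a_i^c$ and functions $\phi^c_{ijl}$ that do not depend on the responses. For any row $u$, define

$$
U^c_{jl}(u)=\sum_{i=1}^N\Big[\xi_i\phi^c_{ijl}(Z_i)+\frac1r\big(1-Q_{u_i}e^{\phi^c_{ijl}}\big)\Big].
$$

When $u$ is the true row, independence and $1+y\le e^y$ give $\mathrm Ee^{U^c_{jl}(u)}\le1$. Jensen's inequality then gives

$$
\mathrm E\max_cU^c_{jl}(u)\le\frac{r^2}2\log|\mathcal C|. \tag{7}
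$$

Fix a prior on $A$, with Bayes risk $B$. Draw $u^1,\dots,u^r$ independently from the posterior, and let $c$ be their code. Each draw has the same joint law with the data as the true row. Therefore (7) holds with $u^j$ in place of $u$.

The Bayes risk is the expected posterior variance averaged over coordinates, so

$$
\Big(1-\frac1r\Big)B=\mathrm E\,\frac1N\sum_i\min_a\frac1r\sum_j(\vartheta(u_i^j)-a)^2 .
$$

Apply the inequality of Lemma 2 at each coordinate. The terms involving the responses cancel in $\sum_{j\ne l}U^c_{jl}(u^j)$, because $\phi^c_{ijl}=-\phi^c_{ilj}$. We obtain

$$
\Big(1-\frac1r\Big)B\le\alpha+\delta+\frac{4\lambda r}N\,\mathrm E\sum_{j\ne l}U^c_{jl}(u^j)
\le\alpha+\delta+\frac{2\lambda r^5\log|\mathcal C|}{N}.
$$

By Lemma 1, the right side is at most $\omega+\lambda t_n+2\zeta+\delta=\bar w(t_n)+2\zeta+\delta$. This bound does not depend on the prior, on $\mathbf x$ or on $\zeta'$. Substitute it into (4) and let $\delta,\zeta'\to0$. ∎

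## Appendix B: Proof of Theorem 1

**Lemma 3.** *Let $G$ be a $W_1$-continuous function of pairs of probabilities on $V$. Let $\gamma$ exceed its supremum over confounded pairs. For every sufficiently small $\zeta$, there is a $k$ such that no $\zeta$-shattered sequence of length $k$ satisfies*

$$
H^2(\mu_i,\nu_i)\le\sqrt\zeta\quad\text{and}\quad G(\mu_i,\nu_i)\ge\gamma\qquad\text{for all }i .
$$

*Proof.* Suppose not. Then there are $\zeta_j\to0$, each admitting arbitrarily long such sequences. The space of pairs is $W_1$-compact. Hence, for each $j$, we can retain $j$ terms of one sequence that lie within $1/j$ of each other. Along a subsequence, all retained terms converge uniformly to one pair $(\mu,\nu)$. By continuity, $Q_\mu=Q_\nu$ and $G(\mu,\nu)\ge\gamma$.

Fix $\delta>0$, and cover the support of $\mu$ by finitely many open $\delta$-balls centered in it. Every measure sufficiently close to $\mu$ gives positive mass to each ball. Its support therefore comes within $2\delta$ of every point in the support of $\mu$. The same holds for $\nu$.

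Thus $j$ copies of $(\mu,\nu)$ are $(2\delta+\zeta_j)$-shattered for all large $j$ in the subsequence. So $(\mu,\nu)$ is confounded, which contradicts the choice of $\gamma$. ∎

**Lower bounds.** Let $(\mu,\nu)$ be confounded. Approximate both measures in $W_1$ by finitely supported measures on their supports. The new pair is imitable, and its value $t$ of $H^2$ is arbitrarily small. Apply (3) to $k$ copies of it, with the optimal $p$. Let $k\to\infty$ and $\zeta\to0$, and then refine the approximation. This gives $R_n\ge\Lambda(\mu,\nu)$, and hence $R_n\ge\Gamma$.

For the ATE, use the same construction with $p=1/2$. Up to $\zeta$, the target is $k^{-1}\sum_i\vartheta(u_i)$. Under the two components of the prior, this converges in $L_2$ to $\mu\vartheta$ and $\nu\vartheta$, respectively, along the same limits. The two laws of the data differ by at most $n^2/k+\sqrt{nt}+2n\zeta$ in total variation. Hence $R_n^{\rm ATE}\ge(\mu\vartheta-\nu\vartheta)^2/4$.

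**Upper bound for the CATE.** Fix $\gamma>\Gamma$. By Lemma 3, for every small $\zeta$ there is a $k$ with $w(k,\sqrt\zeta,\zeta)\le\gamma$. Since $w\le1$, Theorem 2 applies with $\bar w(t)=\gamma+t/\sqrt\zeta$. Keeping $k,r,\zeta$ fixed gives

$$
\limsup_nR_n\le\Big(\frac r{r-1}\Big)^2\big(\gamma+66\sqrt\zeta+2\zeta\big).
$$

Let $\zeta\to0$, $r\to\infty$ and $\gamma\downarrow\Gamma$.

**Upper bound for the ATE.** Put $G(\mu,\nu)=\mu\vartheta-\nu\vartheta$, and fix $\gamma>\Delta$. Take a small $\zeta$ and the corresponding $k$ from Lemma 3. For large $n$, form $A$ and $A_0$ on the $n$ sample covariates, as in Appendix A, with $\zeta'=n^{-2}$.

Let $\mathcal B$ consist of the pairs of supports of probabilities on $V_\zeta$ with $H^2\le\sqrt\zeta$ and $G\ge\gamma$. Witnesses have size less than $k$, and the singleton condition follows by repeating a point. Lemma 1, with $b=q$ and $D=k$, gives $\log|\mathcal C|=O(\log^2n)$. Assign to each ordered pair of rows a member $c\in\mathcal C$ that covers its rounding.

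Measures carried by a safe pair satisfy $G\le\gamma+2H^2/\sqrt\zeta$, since $G\le2$. Rounding changes $G$ by at most $\zeta$ and $H$ by at most $2\sqrt\zeta$. Before rounding, therefore,

$$
G\le\alpha+\beta H^2,\qquad\alpha=\gamma+17\sqrt\zeta,\quad\beta=4/\sqrt\zeta .
$$

Apply the minimax argument of Lemma 2 with the affine function $G$ in place of the squared loss. It gives bounded functions $\phi_i^c$ such that every pair $(u,u')$ assigned to $c$ satisfies

$$
\vartheta(u_i)-\vartheta(u_i')\le\alpha+\delta+\beta\big(2-Q_{u_i}e^{\phi_i^c}-Q_{u_i'}e^{-\phi_i^c}\big). \tag{8}
$$

Retain a row $u$ if, for every $c$ in use and both signs,

$$
\sum_{i=1}^n\big[\pm\phi_i^c(Z_i)+1-Q_{u_i}e^{\pm\phi_i^c}\big]\le\sqrt n .
$$

Under $u$, each sum has exponential moment at most one. A row within $2\zeta'$ of the truth is thus retained with probability at least $1-2|\mathcal C|e^{-\sqrt n}-2n\zeta'$, which tends to one.

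Summing (8) shows that the average effects of any two retained rows differ by at most $\alpha+\delta+2\beta/\sqrt n$. Report the midpoint of the range of these averages, or zero if no row is retained. The sample average of $\theta_m$ is within $n^{-1/2}$ of the ATE in $L_2$. Hence $\limsup_nR_n^{\rm ATE}\le(\alpha+\delta)^2/4$. Let $\delta,\zeta\to0$ and $\gamma\downarrow\Delta$. ∎

## Appendix C: Proofs of the Corollaries

**Proof of (1).** The bound on $q$ holds because $V$ is a bounded subset of $\mathbb R^3$. In the binary version, Carathéodory's theorem preserves three cell probabilities and two moments of $\vartheta$ with at most six atoms.

In the Gaussian version, preserve the means of $\theta$, $\theta^2$, $g(f+\theta)^j$ and $(1-g)f^j$ for $0\le j\le J$. This needs at most $2J+5$ atoms. For the standard normal density $\varphi$, the Hermite expansion gives

$$
\varphi(y-a)=\varphi(y)\sum_j\frac{\mathrm{He}_j(y)a^j}{j!},\qquad \int\varphi\,|\mathrm{He}_j|\le\sqrt{j!}\,.
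$$

The two mixtures therefore differ in total variation by at most $C\sum_{j>J}(2/\sigma)^j/\sqrt{j!}$. So $J=O(\log(2/\zeta))$ suffices. ∎

**Proof of Corollary 1.** For the lower bound, take $\zeta=(4n^2)^{-2}$ in Theorem 2 and use the monotonicity of $w$. For the upper bound, take $k=\lceil n^{1/3}\rceil$, $\zeta=k^{-2}$, $r=2$ and $\bar w(t)=\Omega(k)+kt$, and use (1). The equivalence follows because $\Omega$ is nonincreasing. ∎

**Proof of Corollary 2.** Schwartz's theorem [24, Theorem 6.16] gives the following under the Kullback–Leibler condition. The posterior mass of a set tends to zero almost surely if the truth can be tested against that set with both error probabilities tending uniformly to zero. Take a uniformly consistent $\hat\theta$ from Theorem 1, and reject when $\|\hat\theta-\theta_{m_0}\|_{L_2(P)}>\epsilon/2$. Markov's inequality gives the required error bounds. ∎

## Appendix D: Proofs for the Examples

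### A. Proposition 1

Take $V=[-1/4,1/4]\times K$. A pair is imitable exactly when $\vartheta$ is constant on each of its two supports. Necessity follows from the finite fat-shattering dimension of $\Theta$. Sufficiency holds because $\Theta$ contains the constants and $(f,g)$ can be chosen freely at distinct points.

If $\mu$ has constant effect $\theta$, specifying $Q_\mu$ is equivalent to specifying

$$
\mu g,\qquad\mu[(1-g)f],\qquad\mu[gf]+\theta\,\mu g .
$$

Under (2), these numbers determine $\theta$, so $\Gamma=0$.

If (2) fails, linear algebra gives a finitely supported signed measure $\eta$ on $K$ that annihilates $1$, $g$ and $(1-g)f$, but not $gf$. Let $\mu_0$ be uniform on its support. For small $\epsilon>0$, attach the effects $\mp\epsilon\,\eta(gf)/\mu_0g$ to the probabilities $\mu_0\pm\epsilon\eta$. This gives a confounded pair with different effects, so $\Gamma>0$.

Now let $K$ be the rectangle, and take a confounded pair with effects $\theta,\theta'$. Since $Q_v$ is affine in $f$, we can split each state so that $f\in\{1/4,3/4\}$ without changing the observed law. The control probability $p=\Pr(f=3/4\mid T=0)$ is then the same in both populations. If $p_1,p_1'$ are the corresponding treated probabilities, then $|\theta-\theta'|=|p_1-p_1'|/2$.

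Put $\tau=((1-\kappa)/\kappa)^2$. The density of the treated state distribution relative to the control state distribution lies in an interval $[\ell,\tau\ell]$. The number $\ell$ depends only on $\kappa$ and $\Pr(T=1)$, so it is common to both populations. Both $p_1$ and $p_1'$ therefore lie in

$$
[\ell p,\ 1-\ell(1-p)]\ \cap\ [1-\tau\ell(1-p),\ \tau\ell p].
$$

It follows that

$$
|p_1-p_1'|\le\min\{1-\ell,\ \tau\ell-1\}\le\frac{\tau-1}{\tau+1}.
$$

Equality holds when $p=1/2$ and the propensities $\kappa,1-\kappa$ are assigned to the two baseline values in opposite orders in the two populations. The required effects can be chosen in $[-1/4,1/4]$. Since $\Lambda=(\theta-\theta')^2/4$, Theorem 1 gives the formula. ∎

### B. Proposition 2

Take $V=[-1,1]^2\times[\kappa,1-\kappa]$. Constants may depend on $s,\kappa,\sigma$ and the pseudo-dimension $d_\Theta$ of $\Theta$.

**Upper bound.** Consider a $\zeta$-shattered sequence $(L_i,L_i')$ of length $k=2(d_\Theta+s)+1$. At most $d_\Theta$ of the sets $L_i$ contain two effects more than $2\zeta$ apart.

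At most $s$ of them contain $s+1$ baseline values pairwise more than $4\zeta$ apart. Otherwise, we could greedily choose one value from each of $s+1$ such sets, pairwise more than $2\zeta$ apart. No baseline with $s$ levels approximates that pattern within $\zeta$.

The same counts hold for the $L_i'$, so some index avoids all four exceptions. At that index, move the states by $O(\zeta)$ so that each measure has a constant effect and at most $s$ baseline values. This changes $\Lambda$ by $O(\zeta)$ and $H$ by $O(\sqrt\zeta)$. Call the new measures $\mu,\nu$ and their effects $\theta,\theta'$. We show that

$$
|\theta-\theta'|\le C\,H(\mu,\nu)^{1/(2s-1)}. \tag{9}
$$

Let $F_0,F_1$ be the laws of $f$ among controls and treated under $\mu$, and define $F_0',F_1'$ under $\nu$. Within each population, the density ratios of these two laws are at most $M=\kappa^{-2}$.

Hermite polynomials are unbiased for powers of a Gaussian mean. By Cauchy–Schwarz and overlap, the first $2s-1$ moments of $F_0$ and $F_0'$ thus differ by at most $CH$. The same holds for $F_1$ shifted by $\theta$ and $F_1'$ shifted by $\theta'$.

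We use [25, Proposition 1]: two distributions on $[-1,1]$ with at most $s$ atoms, whose first $2s-1$ moments differ by at most $\epsilon$, are within $Cs\,\epsilon^{1/(2s-1)}$ in $W_1$. After rescaling, it applies to both pairs above.

Suppose $\delta=\theta'-\theta>0$, and write $S(y)=F_0((y,\infty))$. On the line, $W_1$ is the $L_1$ distance between survival functions. Passing from $F_0$ through $F_0'$, $F_1'$ and $F_1$ back to $F_0$ gives

$$
S(y)\le M^2S(y+\delta)+e(y),\qquad e\ge0,\quad\int e\le CH^{1/(2s-1)} .
$$

Let $y_0$ be the first atom with $S(y_0)\le S(y_0-)/(2M^2)$. It exists because $S$ vanishes at the last atom. At most $s-1$ atoms precede it, so $S(y_0-)\ge(2M^2)^{1-s}$. Hence $e(y)\ge\frac12(2M^2)^{1-s}$ on $(y_0-\delta,y_0)$, which proves (9).

It follows that $w(k,t,\zeta)\le C(t+\zeta)^{1/(2s-1)}$. Apply Theorem 2 with $r=2$ and $\zeta=1/n$, and use (1).

**Lower bound.** We use moment matching, as in [25]. For $0\le z\le1/2$ and $0\le j\le2s-1$, set $y_j=j$ for even $j$ and $y_j=j+z$ for odd $j$. The divided-difference weights $\prod_{l\ne j}(y_j-y_l)^{-1}$ alternate in sign and annihilate polynomials of degree at most $2s-2$. After normalization, they give probabilities $E_z$ on the even nodes and $O_z$ on the odd nodes with equal moments up to that degree. Their weights are positive and continuous in $z$.

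For $0<h\le1/(2s)$, define two populations with $\Pr(T=1)=1/2$.

- In the first, $\theta=0$. The variable $f/h$ has law $E_0$ among controls and $E_z$ among the treated.
- In the second, $\theta=hz$. The variable $f/h$ has law $O_0$ among controls, and $f/h+z$ has law $O_z$ among the treated.

Each population has $s$ baseline values. Bayes' rule gives the propensity at each value, and these propensities tend to $1/2$ as $z\to0$. Fix $z>0$ so that they lie in $[\kappa,1-\kappa]$. The resulting pair is imitable and has $\Lambda=h^2z^2/4$.

Let $\varphi_\sigma$ be the noise density. By Taylor's theorem, the two outcome densities in either arm differ by at most

$$
Ch^{2s-1}\sup_{|a|\le1}|\varphi_\sigma^{(2s-1)}(y-a)| .
$$

Each density is at least $\inf_{|a|\le1}\varphi_\sigma(y-a)$. Integration gives $H^2\le Ch^{4s-2}$.

Take $h=c\,n^{-1/(4s-2)}$ with $c$ small enough that $H^2\le1/(4n)$. The lower bound of Theorem 2, with $\zeta\to0$, gives $R_n\ge h^2z^2/32$. ∎
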